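\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\alg}{\textsc{NetClimb}}

\title{The Exact Price of Look-Ahead for Finding Experts\\ in Preferential Attachment Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much is lost by seeing only a few hops into a network while searching it for experts? We answer this for the collaboration networks studied by Singla et al.\ (2015): overlays of a fixed number of independent preferential attachment graphs, one per skill. We assume that each graph covers a constant fraction of the $n$ users and has at least two links per arrival. A policy grows a connected set from a random user, pays for each node it selects, and sees degrees and neighbor lists up to $\ell$ hops from the set. It must reach a highest-degree user for every required skill. For each fixed $\ell\ge2$, we prove that the optimal cost is, with high probability,
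\[
\Big(\frac{\ell}{\ell-1}+o(1)\Big)\frac{\ln n}{2\ln\ln n},
\]
while full knowledge of the network gives $(1+o(1))\frac{\ln n}{2\ln\ln n}$. The price of $\ell$-hop visibility is therefore $\ell/(\ell-1)$. A degree-greedy algorithm attains it, and no randomized policy does better. In a single preferential attachment graph, running the algorithm from two random vertices connects them with $O(\ln n/\ln\ln n)$ selections. This is the optimal order for a question of Bollob\'as and Riordan.
\end{abstract}

\section{Introduction}

Milgram's letter-forwarding experiment \cite{milgram} suggested that social networks contain short chains of acquaintances, and that people can find such chains while seeing very little. In an online network, the operator decides how much they see: friends only, friends of friends, or more. Each additional hop reveals more about other users and makes search easier. \emph{What exactly is one more hop of visibility worth?}

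\textbf{Gathering experts.} Singla, Horvitz, Kohli, White and Krause \cite{singla} introduced a model in which this question can be posed. A policy recruits users one at a time, always among the neighbors of those already recruited, and observes the network within a bounded radius. In their model of collaboration, every skill has its own preferential attachment graph \cite{ba}, and the experts in a skill are its best connected users. For a fixed number of skills, they state an upper bound of order $\ln^4 n$ with one-hop visibility, and a lower bound of order $\ln n/\ln\ln n$ with any bounded visibility.

\textbf{The role of the radius.} That lower bound comes from distances in the network, so it applies equally to a policy that knows everything. The fastest published local algorithm that we know of for a single graph, due to Frieze and Pegden \cite{fp}, takes slightly more than $\ln n$ steps. These results leave open whether a bounded radius suffices to come within a constant factor of the distance, and how the cost depends on the radius.

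\subsection{Overview of our approach}

We settle both questions. Our model, specified in Section~\ref{sec:model}, has a fixed number of independent layers, each of linear size and with at least two links per arrival. A policy observes expertise through degrees. The following statements hold with high probability.
\begin{itemize}
\item For each fixed radius $\ell\ge2$, the algorithm \alg{} recruits all experts with $(\frac{\ell}{\ell-1}+o(1))\frac{\ln n}{2\ln\ln n}$ selections. The number of skills does not affect this leading term.
\item No policy of radius $\ell$ has a smaller leading constant, even if it needs only one expert. This covers randomized policies that branch and backtrack freely and have unlimited computation.
\item With full knowledge the cost is $(1+o(1))\frac{\ln n}{2\ln\ln n}$. Two hops therefore cost a factor $2$, three hops cost a factor $3/2$, and no fixed radius is free. With one hop the factor is unbounded.
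\end{itemize}
The constant has a simple source. The total degree of a neighborhood grows by a factor of about $\ln n$ per hop, but the best single node in the outermost layer carries only about a $1/\ln n$ share of it. A policy that sees $\ell$ hops must commit to a node once every $\ell$ steps, and each commitment cancels one hop of growth.

\section{Related Work}

\textbf{Local search in preferential attachment graphs.} Adamic et al.\ \cite{adamic} proposed following high-degree nodes in power-law networks. Bollob\'as and Riordan \cite{br} showed that the preferential attachment graph with $m\ge2$ links per arrival has diameter $(1+o(1))\ln n/\ln\ln n$, and asked whether short paths can be built quickly from local information. Borgs et al.\ \cite{borgs}, who report a conjectured answer of $\Theta(\ln n)$ steps, reach the oldest vertex in $O(\ln^4n)$ steps. Frieze and Pegden \cite{fp} improved this, for large $m$, to $O(\omega\ln n)$ for any $\omega\to\infty$. Both algorithms use the degrees of adjacent nodes. We know of no better published bound for a larger fixed radius.

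\textbf{Look-ahead.} Guha and Khuller \cite{gk} add two nodes at a time to build connected dominating sets. The algorithm \textsc{NetExp} of \cite{singla} extends this to chains of length up to $\ell$, and our climbing step is a simplified form of its exploration step. In routing guided by coordinates, as in Kleinberg's model \cite{kleinberg}, Manku, Naor and Wieder \cite{mnw} showed that consulting neighbors of neighbors saves a factor $\ln\ln n$ in several peer-to-peer networks. Our networks have no coordinates, and we determine the leading constant for every fixed $\ell\ge2$.

\textbf{Distances and tree approximations.} We borrow several ideas from work on distances. The representation by conditionally independent edges and the logarithmic growth of neighborhoods come from \cite{br}; see also \cite{dmm}. Hubs are linked through young common neighbors in \cite{dhh}. Our tree is a finite, multilayer relative of the P\'olya-point tree \cite{bbcs}, and comparisons with Poisson trees are standard \cite{nr}. The main new ingredient is the delayed recursion \eqref{eq:rec}, which constrains every local policy.

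\section{Problem Statement}\label{sec:model}

\textbf{The network.} There is a set $V$ of $n$ users, and there are $k\ge1$ features (skills). Feature $x$ is held by $n_x$ users, where $\theta n\le n_x\le n$. A uniformly random bijection $\pi_x:V\to\{1,\dots,n\}$ gives every user a \emph{position}. The users with $\pi_x(v)\le n_x$ hold the feature and arrive in order of position.

The \emph{layer} $G_x$ is the Bollob\'as--Riordan preferential attachment graph on these positions. Each arrival adds $m_x\ge2$ edges one at a time and chooses their other ends in proportion to current degree. Appendix~\ref{app:slots} gives an exact description. All bijections and layers are independent, and $G$ is the union of the layers. Let $d_x(v)$ and $d(v)$ be the numbers of other users adjacent to $v$ in $G_x$ and in $G$. We call these numbers degrees.

The parameters $k$, $\theta>0$ and $m_x$ are fixed. The abbreviation w.h.p.\ means with probability tending to $1$ as $n\to\infty$.

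\textbf{The task.} An \emph{expert} for $x$ is a user who maximizes $d_x$. A task specifies a nonempty set of required features. It starts at a user $v^o$ drawn uniformly from the holders of a given feature $x^o$. A set $S$ is \emph{feasible} if it is connected and contains $v^o$ and an expert for each required feature. This corresponds to reaching the full value of the separable utility in \cite{singla}.

\textbf{Local visibility.} Let $\Nb(S,l)$ be the set of users within distance $l$ of $S$. A policy starts from $S=\{v^o\}$ and repeatedly adds a node of $\Nb(S,1)\setminus S$. It sees the names of the neighbors of every node in $\Nb(S,l_{deg})$. For every node in $\Nb(S,l_{val})$, it sees the degrees $d_x$ and whether the node is an expert. It knows the parameters of the model and may be randomized. It has \emph{radius} $\ell$ if $l_{deg},l_{val}\le\ell$.

In \cite{singla} the value of a user is its degree \emph{rank}, which is a statistic of the whole layer. We show the policy the degree instead. This distinction matters only for our lower bound on local policies, since our algorithm never reads values.

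\textbf{Optimization problem.} The cost of a policy is the number of nodes it selects until $S$ is feasible. As in \cite{singla,borgs}, inspecting visible nodes is free. Let $\OPT$ be the smallest size of a feasible set, which is the cost under full knowledge. We write
\[
L=\ln n,\qquad T_n=\frac{L}{2\ln L}.
\]

\section{Our Algorithm \alg}

\subsection{Overview of basic approach}

This subsection is informal. The far end of an edge at a node of degree $d$ has degree above $t$ with probability of order $1/t$, for $t\le d$. Among the $d$ neighbors, the largest degree is thus of order $d$, while the degrees sum to order $d\ln d$. Repeating this, the nodes $g$ hops away have total degree about $d(\ln d)^g$ and maximum degree about $d(\ln d)^{g-1}$.

\textbf{Climbing.} Walking to the best node $\ell$ hops away costs $\ell$ selections and multiplies the degree by about $(\ln d)^{\ell-1}$. Experts have degree about $\sqrt n$, so about $T_n/(\ell-1)$ such rounds are needed.

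\textbf{Harvesting.} The users of degree close to $\sqrt n$ are connected to one another by two-hop steps, even across layers. A single climb therefore serves all features.

\subsection{Algorithm \alg}

The algorithm requires $l_{deg}\ge\ell\ge2$ and breaks ties uniformly at random. Put
\[
Q=e^{\sqrt L},\qquad D=\sqrt n/Q.
\]
\begin{enumerate}
\item \textbf{Initialize.} Set $S=\{v^o\}$. The \emph{anchor} is $v=v^o$, and it has no predecessor.
\item \textbf{Climb.} While $d(v)<D$, perform the following round. Among the simple paths with $\ell$ edges that start at $v$ and avoid its predecessor, choose one whose last node has the largest degree. Add the path to $S$. Its last node becomes the anchor, and the node before it becomes the predecessor.
\item \textbf{Harvest.} Repeat $\lceil2\sqrt L\rceil$ times: add a node of largest degree in $\Nb(S,2)\setminus S$, together with a node joining it to $S$ if one is needed.
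\end{enumerate}
The climb is cut off after $L$ rounds, and either phase ends if it has no available move.

\section{Performance Analysis}

All statements refer to the model of Section~\ref{sec:model}. Complete proofs are in the appendices.

\subsection{Analysis for local policies}

\begin{theorem}\label{thm:upper}
Fix $\ell\ge2$. W.h.p., \alg{} selects every expert of every feature, and
\[
|S|\le\Big(\frac{\ell}{\ell-1}+o(1)\Big)T_n .
\]
Moreover, for each fixed $0<\alpha<1/2$, w.h.p.\ it selects a node of degree at least $n^\alpha$ within $(\frac{2\alpha\ell}{\ell-1}+o(1))T_n$ selections.
\end{theorem}

We analyze the climb on a branching process, which approximates the network until the degrees come close to $\sqrt n$. We analyze the harvest directly in $G$. The next theorem matches both bounds.

\begin{theorem}\label{thm:lower}
Fix $\ell\ge2$, $0<\alpha\le1/2$ and $0<\varepsilon<1$. For every policy of radius $\ell$, w.h.p.\ the first
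\[
(1-\varepsilon)\frac{2\alpha\ell}{\ell-1}\,T_n
\]
selections contain no expert and no node of degree at least $n^\alpha$. For a policy of radius $1$, the same holds for the first $T$ selections whenever $T=o(\ln n)$.
\end{theorem}

The proof follows the total degree at depth $\ell-1$ beyond each selected node. It bounds this quantity by its values at the $\ell$ preceding nodes on the path from $v^o$, where the value $j$ steps back is multiplied by about $L^{j-1}$. The growth per selection is then at most about $\max_{j\le\ell}L^{(j-1)/j}=L^{1-1/\ell}$.

\subsection{Comparison with full knowledge}

\begin{theorem}\label{thm:opt}
W.h.p., $\OPT=(1+o(1))T_n$.
\end{theorem}

For a single layer, this is essentially the distance estimate of \cite{br}. Combining the three theorems, with $\alpha=1/2$ in Theorem~\ref{thm:lower}, gives our main result.

\begin{corollary}
Fix $\ell\ge2$. Some policy of radius $\ell$ has cost $(\frac{\ell}{\ell-1}+o(1))\OPT$ w.h.p., and every policy of radius $\ell$ has cost at least $(\frac{\ell}{\ell-1}-o(1))\OPT$ w.h.p.
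\end{corollary}

By Theorem~\ref{thm:upper}, two runs of \alg{} w.h.p.\ share an expert. Taking $k=1$ and $n_1=n$ gives the following.

\begin{corollary}
Fix $\ell\ge2$ and $m\ge2$. In the Bollob\'as--Riordan graph, running \alg{} from two uniformly random vertices w.h.p.\ connects them with at most $(\frac{\ell}{\ell-1}+o(1))\ln n/\ln\ln n$ selections.
\end{corollary}

This order is optimal, because two random vertices are w.h.p.\ at distance $(1+o(1))\ln n/\ln\ln n$ \cite{br}.

\section{Conclusions and Future Work}

In the networks studied here, seeing $\ell\ge2$ hops instead of the whole graph multiplies the cost of recruiting experts by $\ell/(\ell-1)$. The second hop brings the loss from an unbounded factor down to $2$, and each later hop removes a smaller part of what remains.

It would be interesting to find the price for other power-law exponents, and for skills held by $o(n)$ users. We have not analyzed \textsc{NetExp} itself, nor extended the lower bound to policies that are shown exact global ranks.

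\appendix

\section{Details of the Model}

We use two Chernoff bounds. A sum of independent $[0,h]$-valued variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/(8h)}$; the same holds for a Poisson variable with $h=1$. A sum of independent indicators with mean $\mu$ is at least $t\ge6\mu$ with probability at most $2^{-t}$.

\subsection{Independent slots}\label{app:slots}

Fix a layer and write $m=m_x$ and $N=n_x$. We use the following exact description of the layer, due to \cite{br}, in the form given in \cite[Section 2.1]{fp}.

Let $\Gamma_s$ be the sum of the first $s$ terms of a sequence of independent exponential variables of mean $1$. Put $r_s=\sqrt{\Gamma_s}$, with $r_0=0$. Position $j\le N$ owns the \emph{slots} $m(j-1)+1,\dots,mj$. Given $(\Gamma_s)$, each slot $s$ independently picks a uniform point of $(0,r_s)$. If the point lies in $(r_{m(i-1)},r_{mi}]$, the slot \emph{points to} $i$ and creates an edge between its owner and $i$. Let $p(s,i)$ be the probability of this, and put
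\[
w_i=r_{mi}-r_{m(i-1)},\qquad \eta_i=\Gamma_{mi}-\Gamma_{m(i-1)} .
\]
If $j$ owns $s$, then $p(s,i)$ equals $w_i/r_s$ for $i<j$, is at most $w_i/r_s$ for $i=j$, and is zero for $i>j$. The $\eta_i$ are independent $\mathrm{Gamma}(m,1)$ variables.

For $A\ge2$, call the sequence \emph{$A$-regular} if the following hold.
\begin{itemize}
\item[(R1)] $s/A\le\Gamma_s\le As$ for all $s\ge1$.
\item[(R2)] $\sum_{i\le j}e^{\eta_i/2}\le Aj$ and $\sum_{N-j<i\le N}e^{\eta_i/2}\le Aj$ for all $1\le j\le N$.
\item[(R3)] $\eta_i\ge1/(Ai)$ for all $i$.
\item[(R4)] For every integer $j\ge A$, at least half of the $i\in(j,2j]$ have $\eta_i\ge1$.
\end{itemize}
As $A\to\infty$, the probability of regularity tends to $1$ uniformly in $n$. For (R1), (R2) and (R4) this follows from the strong law of large numbers, because $\E e^{\eta_i/2}=2^m$ and $\Prob(\eta_i\ge1)\ge2/e>1/2$. The two conditions in (R2) have equal probability. For (R3), use a union bound and $\Prob(\eta_i\le y)\le y^2$.

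It therefore suffices to prove each w.h.p.\ statement for every fixed $A$, conditionally on $A$-regular sequences in all layers and uniformly over them. \emph{We condition on such sequences from now on.} The positive constants $c$ and $C$ may depend on $A,k,\theta,\ell$ and the $m_x$, and may change from line to line. We always take $n$ large.

For $i\le N$ define
\[
a(i)=\sqrt{n/i},\qquad b(i)=(1+\eta_i)a(i),\qquad \lambda(i)=\sum_{mi<s\le mN}p(s,i),
\]
and set these quantities to zero for $i>N$. Call a position $i\le N$ \emph{good} if $\eta_i\ge1/A$. Let $I_J$ be the set of good positions in $[1,J]$, and write $w(I)=\sum_{i\in I}w_i$. Position $1$ is good by (R1).

\begin{lemma}\label{lem:est}
In every layer, the following hold for $i\le N$.
\begin{itemize}
\item[(a)] $c\eta_i/\sqrt i\le w_i\le C\eta_i/\sqrt i$ and $\eta_i\le2\ln(Ai)$. If $j$ owns $s$, then $p(s,i)\le Cb(i)a(j)/n$.
\item[(b)] $\sum_ib(i)\le Cn$, $\ \sum_ib(i)^2\le CnL$, and $\sum_{i:\,b(i)>t}b(i)\le Cn/t$ for all $t>0$.
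\item[(c)] $\lambda(i)\le Cw_i\sqrt n\le C\eta_ia(i)$. If $i\le N/2$, then $\lambda(i)\ge cw_i\sqrt n\ge c\eta_ia(i)$.
\item[(d)] For integers $1\le J\le N$, we have $w(I_J)\ge c\sqrt J$, and $w_i\ge c/\sqrt J$ for all $i\in I_J$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $w_i=\eta_i/(r_{mi}+r_{m(i-1)})$, (R1) and (R2).

For (b), consider the block $2^h\le i<2^{h+1}$ and put $a_h=\sqrt{n/2^h}\ge1$. By (R2), the sum of $(1+\eta_i)^3$ over the block is at most $Cn/a_h^2$. The block thus contributes at most $Cn/a_h$, $Cn$ and $Cn\min(1/a_h,a_h/t^2)$ to the three sums. There are $O(L)$ blocks and the $a_h$ form a geometric sequence, which gives (b).

Part (c) holds because $\sum_{s\le mN}1/r_s\le C\sqrt n$ and $\sum_{mN/2<s\le mN}1/r_s\ge c\sqrt n$. For (d), we have $\sum_{i\le J}\eta_i=\Gamma_{mJ}\ge2J/A$, and positions that are not good contribute at most $J/A$. Now apply (a).
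\end{proof}

\subsection{The tree}

We define a random tree $\Tr$. Each node has a \emph{type}, which consists of one position in $\{1,\dots,n\}$ for each layer. The position of the root in layer $x^o$ is uniform on $\{1,\dots,n_{x^o}\}$. A node $v$ with position $i\le n_x$ in layer $x$ has two kinds of children in that layer.
\begin{itemize}
\item \emph{Older children.} There is one for each slot $s$ of $i$, except a slot of $i$ that already attaches $v$ to its parent. The child has position $j$ with probability $p(s,j)$.
\item \emph{Younger children.} Their number $Y_x(v)$ is Poisson with mean $\lambda(i)$. Each picks a slot $s>mi$ with probability $p(s,i)/\lambda(i)$, is attached by that slot, and takes the position that owns it.
\end{itemize}
All positions not specified above are uniform on $\{1,\dots,n\}$, and all choices are independent. Since $m_x\ge2$, a node that holds feature $x$ has at least one older child in layer $x$.

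The \emph{label} of a node consists of its type, the layer, slot and direction of the edge to its parent, and the numbers $Y_x(v)$. The label determines the degrees $d_x(v)$ and $d(v)$ in the tree. Given the label of $v$, the subtrees of its children are independent of each other and of the rest of the tree.

Let $a_x(v)$ and $b_x(v)$ be the values of $a$ and $b$ at the position of $v$ in layer $x$. Define the \emph{weight} and the \emph{size} of $v$ by
\[
b(v)=\sum_xb_x(v)\ge1,\qquad z(v)=b(v)+d(v).
\]
For a child $u$ of $v$, put $\beta(u)=b(v)$ if $u$ is older and $\beta(u)=1$ if $u$ is younger. The sum of $\beta(u)$ over the children of $v$ is at most $Cz(v)$.

\begin{lemma}\label{lem:step}
Conditionally on the label of $v$, each child $u$ satisfies the following.
\begin{itemize}
\item[(a)] $\Prob(z(u)>t)\le C\beta(u)/t$ for all $t>0$, and $\E z(u)\le CL\beta(u)$.
\item[(b)] $\Prob\big(Y_y(u)\ge\max(t,a_y(u)^2)\big)\le Ce^{-c\sqrt t}$ for every layer $y$ and all $t\ge1$.
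\item[(c)] If $u$ is an older child in layer $x$ and $1\le t\le\sqrt n/L$, then $\Prob(d(u)\ge t)\ge c\min(1,a_x(v)/t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a layer $y$. Let $i$ be the position of $v$ there, and let $\nu$ be the law of the position of $u$. There are four cases.
\begin{enumerate}
\item If $u$ is attached in another layer, then $\nu(j)=1/n$.
\item If $u$ is older in layer $y$, then $\nu(j)\le C\eta_j/\sqrt{ij}$, supported on $j\le i$.
\item If $u$ is younger in layer $y$ and $i\le N/2$, then $\nu(j)\le C/\sqrt{jn}$.
\item If $u$ is younger in layer $y$ and $i>N/2$, then $\nu(j)\le C/(N-i)$, supported on $(i,N]$.
\end{enumerate}

(a) In the first three cases, $\nu(j)\le C\beta(u)b(j)/n$ for $j\le N$. Lemma~\ref{lem:est}(b) then gives $\Prob(b_y(u)>t)\le C\beta(u)/t$ and $\E b_y(u)\le CL\beta(u)$. In the fourth case, (R2) gives $\E b_y(u)\le C$, which implies both bounds. Summing over layers, both bounds hold for $b(u)$.

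Given the type of $u$, its degree is at most a constant plus a Poisson variable of mean at most $Cb(u)$. Hence $\E[z(u)^2\mid\text{type}]\le Cb(u)^2$. This yields the bound on $\E z(u)$, and also
\[
\Prob(z(u)>t)\le C\,\E\min\Big(1,\frac{b(u)^2}{t^2}\Big)=\frac C{t^2}\int_0^t2h\,\Prob(b(u)>h)\,dh\le\frac{C\beta(u)}t .
\]

(b) In all four cases, (R2) gives $\sum_{j\le N}\nu(j)e^{\eta_j/4}\le C$; in the second and third cases, sum over dyadic blocks. Given that $u$ has position $j\le N$, Lemma~\ref{lem:est}(c) shows that for a small constant $\kappa>0$,
\[
\E\,e^{\kappa Y_y(u)/a(j)}\le e^{2\kappa\lambda(j)/a(j)}\le e^{\eta_j/4}.
\]
On the event in (b), we have $j\le N$ and $Y_y(u)/a(j)\ge\sqrt{Y_y(u)}\ge\sqrt t$. Apply Markov's inequality.

(c) Let $i$ be the position of $v$ in layer $x$. Put $J=\min(\max(i-1,1),\lfloor\kappa n/t^2\rfloor)$ for a small constant $\kappa\le\theta/2$, so that $1\le J\le N/2$. By Lemma~\ref{lem:est}(d), the position of $u$ lies in $I_J$ with probability at least $c\sqrt{J/i}\ge c\min(1,a(i)/t)$. (For $i=1$ this probability is $1$.) Every $j\in I_J$ has $\lambda(j)\ge c\sqrt{n/J}$, which is at least $8t$ if $\kappa$ is small enough. Given such a position, $Y_x(u)\ge t$ with probability at least $1/2$.
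\end{proof}

Let $Z_g(v)$ be the total size of the nodes exactly $g$ generations below $v$, so that $Z_0(v)=z(v)$. Lemmas~\ref{lem:step}(a) and~\ref{lem:est}(b) give
\begin{equation}\label{eq:mean}
\E[Z_g(v)\mid\text{label of }v]\le(CL)^gz(v),\qquad \E z(\text{root})\le C .
\end{equation}

\subsection{From the tree to the network}

An \emph{exploration} starts by discovering the root and its type. It then repeatedly \emph{opens} a discovered node of its choice, until it decides to stop. Opening a node reveals the layer, slot and direction of each of its edges, and discovers the other ends together with their types. The choices may depend on the record so far, called the \emph{transcript}, and on an independent random seed.

The same rule can be run on $G$, starting from $v^o$. There it is aborted if a newly revealed edge leads to a user who has already been discovered.

\begin{lemma}\label{lem:transfer}
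Fix an exploration and a set $\mathcal E$ of final transcripts, in each of which the discovered nodes have total weight at most $B=\sqrt n/L$. The run on $G$ finishes without being aborted, and with a transcript in $\mathcal E$, with probability at least $\Prob_\Tr(\mathcal E)-C/L$.
\end{lemma}

\begin{proof}
Condition on the seed. Call a transcript \emph{clean} if no two of its nodes have the same position in any layer.

\textbf{Repeated positions are rare in the tree.} When $v$ is opened, its children form a union of independent single points and Poisson processes. By Lemma~\ref{lem:est}(a,c), the expected number of children with position $j$ in layer $y$ is at most
\[
\mu_y(j)=Cb(v)(1+b_y(j))/n .
\]
The expected number of pairs of children with that position is at most $\mu_y(j)^2$.

Suppose the nodes discovered so far have total weight at most $B$. The expected number of coincidences between a child and an earlier node is then at most $Cb(v)B/n$. The expected number between two children is at most $\sum_{y,j}\mu_y(j)^2\le Cb(v)^2L/n\le Cb(v)BL/n$. Sum over all openings made while the total weight is at most $B$. This shows that the final transcript lies in $\mathcal E$ and is not clean with probability at most $CB^2L/n=C/L$.

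\textbf{Clean transcripts are almost as likely in $G$.} Fix a clean $\tau\in\mathcal E$ that can occur in $\Tr$, and let $q$ be its number of nodes. Let $P$ be the product of $p(s,i)$ over its edges. Let $\lambda_\tau$ be the sum of $\lambda$ over the positions of its opened nodes in all layers. Then
\[
\Prob_\Tr(\tau)=n_{x^o}^{-1}\,n^{-(k-1)q}\,P\,e^{-\lambda_\tau}.
\]
The slots in $\tau$ are distinct and include all slots of opened nodes. The run on $G$ therefore produces $\tau$ if the following three independent events occur.
\begin{enumerate}
\item The user $v^o$ has the prescribed position in layer $x^o$, and the $k$ positions of each node belong to a single user.
\item Every slot in $\tau$ points to the prescribed position.
\item No other slot points to a position of an opened node.
\end{enumerate}
The first event has probability $n_{x^o}^{-1}[n(n-1)\cdots(n-q+1)]^{-(k-1)}\ge n_{x^o}^{-1}n^{-(k-1)q}$. The second has probability $P$.

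For a slot $s$ outside $\tau$ with owner $j$, let $\sigma_s$ be the probability that it points to a position of an opened node. By Lemma~\ref{lem:est}(a), $\sigma_s\le CBa(j)/n\le1/2$. Hence $\sum_s\sigma_s^2\le CB^2L/n=C/L$. Also $\sum_s\sigma_s\le\lambda_\tau$. Since $1-\sigma\ge e^{-\sigma-\sigma^2}$ on $[0,1/2]$, the third event has probability at least $e^{-\lambda_\tau-C/L}$. Thus $\Prob_G(\tau)\ge e^{-C/L}\Prob_\Tr(\tau)$. Summing over $\tau$ proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\subsection{One round of climbing}

Run the climb on $\Tr$. The next anchor after $v$ is a node $v'$ of largest degree among those $\ell$ generations below $v$. This choice uses labels only down to that generation. Given the labels used so far, the subtree of $v'$ is therefore a fresh tree started from the label of $v'$.

Put $a(v)=\max_xa_x(v)\ge1$. Call $v$ \emph{sound} if some layer $x$ has $Y_x(v)\ge d(v)/(2k)$ and $a_x(v)\ge d(v)^{1/3}$.

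\begin{lemma}\label{lem:round}
Let $\ell\ge2$, and let $v$ be an anchor of degree $d<D$. Conditionally on the past, the following hold.
\begin{itemize}
\item[(a)] $\Prob(d(v')\ge t)\ge c\min(1,a(v)/t)$ for $1\le t\le\sqrt n/L$.
\item[(b)] $\Prob(d(v')\ge t\text{ and $v'$ is not sound})\le(CL)^\ell z(v)e^{-c\sqrt t}$ for $t\ge L^{1/4}$.
\item[(c)] If $v$ is sound, $d\ge L^{1/4}$ and $1\le K\le\ln d$, then $\Prob\big(d(v')<d(\ln d)^{\ell-1}/K\big)\le Ce^{-cK}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Follow older children for $\ell$ generations in a layer that attains $a(v)$. Positions do not increase along this path. Apply Lemma~\ref{lem:step}(c) to the last step.

(b) A node $u$ of degree at least $t$ has $Y_x(u)\ge d(u)/(2k)$ in some layer $x$. If $u$ is not sound, then $a_x(u)^2<d(u)^{2/3}\le Y_x(u)$. By Lemma~\ref{lem:step}(b), this has probability at most $Ce^{-c\sqrt t}$ given the label of its parent. The expected number of candidates for $v'$ is at most $\E Z_{\ell-1}(v)$, so \eqref{eq:mean} gives the claim.

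(c) Work in a layer $x$ that witnesses soundness, and put $h_g=d^{3^{-g}}$. Let $R_0=\{v\}$. For $1\le g\le\ell-1$, let $R_g$ consist of the younger children $u$, in layer $x$, of nodes of $R_{g-1}$ that satisfy
\[
h_{g+1}\le a_x(u)<h_g\qquad\text{and}\qquad Y_x(u)\ge c_0a_x(u).
\]
Here $c_0$ is chosen so that $\lambda(j)\ge2c_0a(j)$ for all good $j\le N/2$. Put $X_g=\sum_{u\in R_g}a_x(u)$ and $M_g=\sum_{u\in R_g}Y_x(u)$. Then $M_0\ge d/(2k)$, and $M_g\ge c_0X_g$ for $g\ge1$.

The positions allowed in $R_g$ form the interval $n/h_g^2<j\le n/h_{g+1}^2$. This interval lies in $[A,N/2]$ and comes after the positions of all members of $R_{g-1}$. A younger child of such a member takes a given position $j$ of the interval with probability at least $c/\sqrt{jn}=ca(j)/n$. If $j$ is good, the child then belongs to $R_g$ with probability at least $1/2$.

The $M_{g-1}$ younger children therefore make independent contributions to $X_g$. Each lies in $[0,d^{1/3}]$ and has mean at least
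\[
c\sum_{j\text{ good}}\frac{a(j)^2}n=c\sum_{j\text{ good}}\frac1j\ge c\ln d .
\]
The sums run over the interval, and the last inequality uses (R4). By the Chernoff bound, if $M_{g-1}\ge cd$, then $X_g\ge cM_{g-1}\ln d$ except with probability $e^{-c\sqrt d}$. By induction, $X_{\ell-1}\ge cd(\ln d)^{\ell-1}$ except with probability $\ell e^{-c\sqrt d}$.

Put $t=d(\ln d)^{\ell-1}/K$, so that $d\le t\le\sqrt n/L$. Every $u\in R_{\ell-1}$ has an older child in layer $x$. By Lemma~\ref{lem:step}(c), these children independently have degree at least $t$ with probabilities at least $ca_x(u)/t$. All of them fail with probability at most $e^{-cX_{\ell-1}/t}\le e^{-cK}$. Since $K\le\ln d\le\sqrt d$, the claim follows.
\end{proof}

\subsection{Analyzing the climb}

\begin{lemma}\label{lem:climb}
Fix $\ell\ge2$ and $0<\alpha\le1/2$. W.h.p., the climb on $G$ reaches an anchor of degree at least $\min(n^\alpha,D)$ within $(\alpha+o(1))L/((\ell-1)\ln L)$ rounds.
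\end{lemma}

\begin{proof}
We first work on $\Tr$. There are at most $L$ rounds. Each starts at an anchor of degree below $D$, which has size at most $CL\sqrt n$ by Lemma~\ref{lem:est}(a). Call an anchor \emph{high} if its degree is at least $L^3$. By \eqref{eq:mean}, w.h.p.\ the root is not high. By Lemma~\ref{lem:round}(b) with $t=L^3$, w.h.p.\ all high anchors are sound.

\textbf{Reaching a high anchor.} Call an anchor $v$ \emph{ready} if it is high or $a(v)\ge L^3$. An anchor that is not ready has size at most $CL^4$. Lemma~\ref{lem:round} gives three facts.
\begin{itemize}
\item From an anchor that is not ready, the next anchor is sound and has degree at least $L^{1/4}$ with probability at least $cL^{-1/4}$. This uses (a) and (b).
\item From a sound anchor of degree $d\ge L^{1/4}$ that is not ready, the next anchor is sound and has degree at least $2d$, except with probability $L^{-c}$. This uses (b), and (c) with $K=(\ln d)/2$.
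\item From a ready anchor that is not high, the next anchor is high with probability at least $c$. This uses (a).
\end{itemize}
At most $5\ln L$ doublings are needed to reach degree $L^3$. Whatever the past, a high anchor is therefore reached in the next $\lceil5\ln L\rceil+2$ rounds with probability at least $cL^{-1/4}$. Hence w.h.p.\ one is reached within $\sqrt L$ rounds.

\textbf{Growth from a high anchor.} Apply Lemma~\ref{lem:round}(c) with $K=(\ln\ln d)^2$. A round from a sound anchor of degree $d\ge L^3$ fails with probability at most $(\ln d)^{-2}$, and a successful round at least doubles the degree. The probability that a failure ever occurs is thus at most
\[
o(1)+\sum_{r\ge0}(3\ln L+r\ln2)^{-2}=o(1).
\]
Without failures, at most $2L/(\ln L)^2$ rounds have $\ln d\le L/(\ln L)^2$. Every later round increases $\ln d$ by at least
\[
(\ell-1)\ln\ln d-2\ln\ln\ln d\ge(\ell-1)\ln L-2\ell\ln\ln L .
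\]
This gives the stated number of rounds on $\Tr$.

\textbf{Passing to $G$.} The climb is carried out by the exploration that, in each round, opens all nodes at most $\ell$ generations below the anchor. It remains to bound the weight that this exploration discovers.

By (R3) and Lemma~\ref{lem:est}(c), a position $i\le Q^{1/2}$ has $\lambda(i)\ge c\sqrt n\,i^{-3/2}\ge2D$. Given its type, a node with such a position has degree below $D$ with probability at most $e^{-D/4}$. By \eqref{eq:mean}, the expected number of candidate anchors over all rounds, including the root, is at most $n$. So w.h.p.\ every anchor of degree below $D$ has all its positions above $Q^{1/2}$, and hence has size at most $CL\sqrt n\,Q^{-1/4}$.

By \eqref{eq:mean}, the nodes at most $\ell+1$ generations below anchors of this size have expected total size at most $CL^{\ell+3}\sqrt n\,Q^{-1/4}=o(\sqrt n/L)$. Markov's inequality and Lemma~\ref{lem:transfer} finish the proof.
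\end{proof}

\subsection{Analyzing the harvest}

Put $\omega=\lfloor L^{1/10}\rfloor$. Call a user a \emph{hub} if its degree in $G$ is at least $\sqrt n/\omega$.

\begin{lemma}\label{lem:hubs}
W.h.p., $G$ has the following properties.
\begin{itemize}
\item[(a)] Every user $v$ with $D\le d(v)<\sqrt n/\omega$ is within distance $2$ of a user of degree at least $2d(v)$.
\item[(b)] Every expert is a hub, and there are at most $k\omega^3$ hubs.
\item[(c)] The graph that joins two hubs when their distance is at most $2$ is connected.
\end{itemize}
\end{lemma}

\begin{proof}
By the Chernoff bounds, w.h.p.\ the following hold in every layer. Each position $i$ has degree at most $Cw_i\sqrt n+L^2$, and each good position $i\le\sqrt n$ has degree at least $cw_i\sqrt n$. For the lower bound, count only the first slots of the positions above $N/2$; this count has mean at least $cw_i\sqrt n\ge cn^{1/4}$. So there are constants $c_1,c_2>0$ such that:
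\begin{itemize}
\item a user of degree $d\ge D$ has, in some layer, a position $i$ with $w_i\ge c_1d/\sqrt n$;
\item for $J\le\sqrt n$, all members of $I_J$ have degree at least $c_2\sqrt{n/J}$ in their layer.
\end{itemize}
By Lemma~\ref{lem:est}(a), $w_i\le C\ln(Ai)/\sqrt i$. Hence $w_i\ge c_1/Q$ implies $i\le Q^3$, and $w_i\ge c_1/\omega$ implies $i\le\omega^3$.

Let $I$ and $I'$ be sets of positions in $[1,\sqrt n]$ in one layer. A position $j\in(\sqrt n,N]$ points to $I$ with its first slot and to $I'$ with its second with probability at least $cw(I)w(I')/j$. These events are independent, so
\begin{equation}\label{eq:common}
\Prob(\text{no position is adjacent to both $I$ and $I'$})\le e^{-cL\,w(I)w(I')}.
\end{equation}

(a) Apply \eqref{eq:common} to $\{i\}$ and $I_J$, for all $i,J\le Q^3$ with $w_i\sqrt J\ge c_1c_2/3$. By Lemma~\ref{lem:est}(d), the total failure probability is at most $kQ^6n^{-c}=o(1)$. Given a user of degree $d\in[D,\sqrt n/\omega)$, take its position $i$ as above and $J=\lfloor c_2^2n/(4d^2)\rfloor$. This pair is among those considered, and all members of $I_J$ have degree at least $2d$.

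(b) Position $1$ has degree at least $c_2\sqrt n$ in its layer, so every expert is a hub. Call a position \emph{heavy} if $w_i\ge c_1/\omega$. Every hub has a heavy position, and each layer has at most $\omega^3$ heavy positions.

(c) By \eqref{eq:common}, every two heavy positions of the same layer have a common neighbor, except with probability $k\omega^6e^{-cL/\omega^2}=o(1)$. In each layer the members of $I_\omega$ are heavy and are hubs. It remains to link the sets $I_\omega$ of any two layers $x\ne y$.

The number of users who hold both features is hypergeometric with mean at least $\theta^2n$. So w.h.p.\ at least $\theta^2n/2$ users hold both features and have both positions above $\omega$. Condition on the bijections. For each such user, independently, the first slots in both layers point into the respective sets $I_\omega$ with probability at least $c\omega/n$. Some user does so with probability at least $1-e^{-c\omega}$.
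\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Each round of the climb selects at most $\ell$ nodes. Lemma~\ref{lem:climb} therefore gives the statement for $\alpha<1/2$. With $\alpha=1/2$, it shows that w.h.p.\ the climb ends at a node of degree at least $D$ after at most $(\frac\ell{\ell-1}+o(1))T_n$ selections.

Assume also the conclusions of Lemma~\ref{lem:hubs}. While $S$ contains no hub, each harvest round at least doubles the largest degree in $S$, by (a). So $S$ contains a hub after at most $\lceil\log_2Q\rceil$ rounds. From then on, by (c), each round adds a hub until all hubs are selected. Since $\lceil\log_2Q\rceil+k\omega^3\le2\sqrt L$, part (b) shows that the harvest selects all experts. It adds $O(\sqrt L)=o(T_n)$ nodes.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a policy of radius $\ell\ge1$ and an integer $T\le L$. For now, tell the policy that no visible node is an expert. We justify this at the end.

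\textbf{Running the policy on the tree.} The policy can be simulated by the exploration that keeps all nodes of $\Nb(S,\ell)$ opened. Only the names of the users are missing from the transcript. The model is invariant under renaming users, so given the transcript, the names are distinct and uniformly random. The exploration draws them from its seed.

On $\Tr$, the view of the policy is then a function of the seed and of the labels within distance $\ell$ of $S$. In particular, it carries no further information about the nodes at distance $\ell+1$. If the policy stops early, or would have to be shown more than $n$ names, continue by an arbitrary rule based on these labels.

Let $v_0$ be the root, and let $v_1,\dots,v_T$ be the selected nodes. Each is a child of an earlier one. Let $\mathcal D_t$ be the set of nodes exactly $\ell$ generations below $v_t$. Let $\F_t$ be generated by the seed, the labels at depth less than $\ell$, and the labels in $\mathcal D_0,\dots,\mathcal D_{t-1}$. For $t\ge1$, these are exactly the labels within distance $\ell$ of $\{v_0,\dots,v_{t-1}\}$.

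Thus $\F_t$ determines $v_t$ and all labels down to $\ell-1$ generations below it. In particular, it determines
\[
F_t=Z_{\ell-1}(v_t).
\]
Given $\F_t$, the labels in $\mathcal D_t$ are independent and satisfy Lemma~\ref{lem:step}(a), and $\sum_{u\in\mathcal D_t}\beta(u)\le CF_t$.

\textbf{What one selection can reveal.} Set $Z_{-1}=0$, and let $C_1$ be a large constant. Let $K_t$ be the least $K\ge1$ such that, for every $1\le j\le\ell$ and every node $v$ exactly $j$ generations below $v_t$,
\begin{equation}\label{eq:batch}
Z_{\ell-j}(v)\le C_1L\,Z_{\ell-j-1}(v)+KF_t .
\end{equation}
The left side is the total size of the part of $\mathcal D_t$ in the subtree of $v$. We claim that
\begin{equation}\label{eq:tail}
\Prob(K_t>K\mid\F_t)\le C/K\qquad(K\ge1).
\end{equation}

Put $h=KF_t$. By Lemma~\ref{lem:step}(a), some $u\in\mathcal D_t$ has $z(u)>h$ with probability at most $C/K$. Outside this event, \eqref{eq:batch} holds for $j=\ell$, and truncating the sizes at $h$ changes nothing.

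For $j<\ell$ and $v$ as above, let $Z'(v)$ be the sum of $\min(z(u),h)$ over the nodes $u\in\mathcal D_t$ below $v$. The parents of these nodes have total size $Z_{\ell-j-1}(v)$. Lemma~\ref{lem:step}(a) implies $\E\min(z(u),h)^2\le C\beta(u)h$. Hence, for $C_1$ large enough,
\[
\E[Z'(v)\mid\F_t]\le C_1L\,Z_{\ell-j-1}(v),\qquad
\operatorname{Var}(Z'(v)\mid\F_t)\le Ch\,Z_{\ell-j-1}(v).
\]
By Chebyshev's inequality, $Z'(v)$ exceeds its mean by more than $h$ with probability at most $CZ_{\ell-j-1}(v)/h$. For fixed $j$, the numbers $Z_{\ell-j-1}(v)$ sum to exactly $F_t$. A union bound over all $v$ and $j$ therefore costs only $C/K$, which proves \eqref{eq:tail}.

It follows that $\E[K_t^{1/2}\mid\F_t]\le C$. Since $K_t$ is $\F_{t+1}$-measurable, Markov's inequality shows that w.h.p.
\begin{equation}\label{eq:prod}
\prod_{t<T}K_t\le L\,C^T .
\end{equation}

\textbf{The delayed recursion.} Suppose $v_t$ has depth at least $\ell$. For $1\le j\le\ell$, its ancestor $j$ generations up is $v_{t_j}$ for some $t_j\le t-j$. Apply \eqref{eq:batch} at time $t_j$ with $v=v_t$, successively for $j=1,\dots,\ell$. This gives
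\begin{equation}\label{eq:rec}
F_t\le\sum_{j=1}^\ell(C_1L)^{j-1}K_{t_j}F_{t_j}.
\end{equation}
If instead $v_t$ has depth less than $\ell$, then $F_t\le F_*$, where $F_*=\sum_{g\le2\ell-2}Z_g(v_0)$. By \eqref{eq:mean}, w.h.p.\ $F_*\le L^{2\ell}$.

Put $\Lambda=(C_1L)^{1-1/\ell}\ge1$. Then $(C_1L)^{j-1}\le\Lambda^j$ for all $j\le\ell$. Induction on $t$ gives
\[
F_t\le F_*\,(\ell\Lambda)^t\prod_{t'<t}K_{t'},
\]
because each of the $\ell$ terms in \eqref{eq:rec} is at most $1/\ell$ times the right side. Together with \eqref{eq:prod}, w.h.p.
\[
\max_{t\le T}F_t\le L^{2\ell+1}\big(CL^{1-1/\ell}\big)^T .
\]

\textbf{Passing to $G$.} The discovered nodes have total size at most
\[
F_*+\sum_{t\le T}\big(Z_\ell(v_t)+Z_{\ell+1}(v_t)\big).
\]
By \eqref{eq:mean}, the term with index $t$ has conditional mean at most $CL^2F_t$ given $\F_t$. By Markov's inequality and a union bound, w.h.p.\ it is at most $L^4F_t$ for every $t\le T$. So w.h.p.\ the total size is at most
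\[
M=L^{2\ell+7}\big(CL^{1-1/\ell}\big)^T .
\]
For $\ell\ge2$ and $T=\lfloor(1-\varepsilon)\frac{2\alpha\ell}{\ell-1}T_n\rfloor$, we have $M=n^{(1-\varepsilon)\alpha+o(1)}$. For $\ell=1$ and $T=o(L)$, we have $M=n^{o(1)}$. In both cases $M<\min(n^\alpha,\sqrt n/L)$, so the supply of names is not exhausted.

Apply Lemma~\ref{lem:transfer} to the transcripts of total weight at most $M$ in which every opened node has degree at most $M$. It shows that w.h.p., in the run on $G$, all nodes within distance $\ell$ of $\{v_0,\dots,v_T\}$ have degree at most $M$. By Lemma~\ref{lem:hubs}(b), w.h.p.\ none of them is an expert. On this event the answers given to the policy were correct, so the simulated run is its true run.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
For every fixed $\ell\ge2$, Theorem~\ref{thm:upper} w.h.p.\ supplies a feasible set of size at most $(\frac\ell{\ell-1}+o(1))T_n$. Since $\ell$ is arbitrary, $\OPT\le(1+o(1))T_n$ w.h.p.

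For the lower bound, fix $0<\varepsilon<1$ and put $T=\lfloor(1-\varepsilon)T_n\rfloor$. Consider the exploration that opens all nodes of depth at most $T$. By \eqref{eq:mean} and Markov's inequality, the nodes it discovers in $\Tr$ w.h.p.\ have total size at most $(CL)^{T+3}=n^{(1-\varepsilon)/2+o(1)}$. By Lemma~\ref{lem:transfer}, w.h.p.\ this also bounds the degree of every user within distance $T$ of $v^o$ in $G$. By Lemma~\ref{lem:hubs}(b), w.h.p.\ none of these users is an expert. Every feasible set then has more than $T$ nodes.
\end{proof}

\end{document}
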